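# A communication lower bound for the deterministic synthesis of distributed probabilistic reachable sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we bound how much of the conservatism of distributed probabilistic reachable sets can be removed by a better synthesis. We consider scalar subsystems with unit Gaussian noise and at most two incoming and two outgoing couplings, for which the diagonal matrix $TI$ is an invariant covariance bound. This bound needs no communication and overestimates each variance by a factor of at most $T$. We prove that every sound deterministic synthesis with $s$ bits per link overestimates some variance by a factor $\Omega(T/\log^7 s)$ on some large network. A constant factor on all such networks therefore requires $\exp(\Omega(T^{1/7}))$ bits per link. In contrast, a randomized synthesis for $M$ subsystems attains the factor three with confidence $1-\delta$ using $O(T^2\log(M/\delta))$ bits. A closed-form example illustrates the mechanism.

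## I. Introduction

Stochastic Model Predictive Control (MPC) can enforce chance constraints by subtracting a probabilistic reachable set (PRS) of the error from the constraint set [2]. For a linear system with Gaussian noise, the PRS follows from the stationary error covariance. In a network, this covariance is dense even when the dynamics are sparse.

Mark and Liu [1] replace it by a block diagonal matrix, so that the PRS can be computed by neighbor-to-neighbor communication. In their example, the centrally designed PRS is about 36% smaller than the distributed one. One may hope to close such gaps by keeping more of the covariance, for example overlapping blocks or low-rank corrections. This paper asks how much any refinement of this kind can gain in the worst case.

### Related work

Block diagonal covariance bounds for distributed stochastic MPC are used in [1], [3], [4], and a sample-based tightening in [5]. In [6], richer multipliers are shown to reduce the conservatism of compositional certificates. Peng and Liu [7] identify the best sound stability certificate for a fixed information structure. Here the exchanged information is arbitrary, and only its length is limited. Communication lower bounds are known for estimating a covariance from samples [8], which is a different problem. We are not aware of a published one for PRS synthesis.

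Our model of a certificate is that of proof-labeling schemes [9] and their approximate version [11]. The cut-and-paste step in our proof is standard in that field [10].

The difficulty is to build a contractive network in which a shallow part holds far more relevant information than its boundary links can carry. This is closely related to the unitary synthesis problem of Aaronson and Kuperberg [12]. Rosenthal [13] obtained a cost of roughly the square root of the dimension, and a recent preprint [14] obtains polylogarithmic cost at constant error. Lemma 1 below is a matrix analogue of the latter result. We prove it directly because we need an explicit exponent. We have not compared the proof with that of [14] and claim no priority for it.

### Contribution

We work with sparse networks on which the simplest diagonal bound is valid and loses a factor of at most $T$ in variance. For sufficiently large networks, we show that $s$ bits per link reduce this worst-case factor by at most $O(\log^7 s)$. The result covers all sound deterministic algorithms and all sound, locally checkable certificates, convex or not.

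Three upper bounds, obtained with standard tools, put this in context:

- A reduction of order $\log s$, down to a constant factor, is achievable when $\log M\le\sqrt s$.
- Randomization gives a constant factor with communication polynomial in $T$ and $\log M$.
- So does a deterministic algorithm, if the absolute row sums of the error dynamics are also at most one.

### Outline

Section II defines the networks and the synthesis schemes. Section III gives the upper bounds, constructs the hard networks and ends with the main result. An example and conclusions follow, and the longer proofs are collected in the appendix.

## II. Preliminaries

### A. Notations

The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The $i$-th row of $X$ is $[X]_i$, the conjugate transpose is $X^*$, and $\oplus$ denotes a direct sum. We call $X$ a contraction if $\|X\|\le1$ and an isometry if $X^*X=I$. Logarithms are binary, and all constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

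### B. Problem description

The error of a network of $M\ge2$ scalar subsystems obeys

$$\delta x(k+1)=F\,\delta x(k)+w(k),\qquad \delta x(0)=0, \tag{1}$$

with i.i.d. noise $w(k)\sim\mathcal N(0,I)$. Subsystems $i\ne j$ share a bidirectional link if $F_{ij}\neq0$ or $F_{ji}\ne0$. Fix $T\ge2$ and let $\lambda=1-1/T$.

**Assumption 1** (Sparsity and diagonal bound).

- Each row and each column of $F$ has at most two nonzero entries.
- The matrix $\hat\Sigma=TI$ satisfies $\hat\Sigma\succeq F\hat\Sigma F^\top+I$. Equivalently, $\|F\|^2\le\lambda$.

The variance of $\delta x_i(k)$ increases to

$$\sigma_i^2=\sum_{t\ge0}\|[F^t]_i\|^2\in[1,T]. \tag{2}$$

Let $\tilde p$ be the $p$-quantile of the $\chi^2_1$ distribution, with $0<p<1$. The interval $|\delta x_i|\le\sqrt{\tilde p\,b_i}$ is a PRS of level $p$ if it contains the error with probability at least $p$ at every time. This holds exactly when $b_i\ge\sigma_i^2$. Computing symmetric local PRS is thus the same task as bounding the variances (2).

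**Remark 1.** System (1) is the case $A=F$, $B=C=I$, $K=L=0$ of the output-feedback scheme in [1]. The estimate then equals the nominal state, so both initialization modes agree and (1) is the closed-loop error. A lower bound for (1) therefore applies to every method that handles the setting of [1] for given gains. System (1) is also the prediction error under state feedback, with $F=A+BK$.

**Definition 1** (Synthesis scheme). Fix $M$ and $T$. A *certificate of width $s$* assigns a number $b_i$ to each subsystem and a string of at most $s$ bits to each link. A *scheme* gives each subsystem $i$ an arbitrary test, which depends on $b_i$, on row and column $i$ of $F$, and on the strings on its links. A certificate is *accepted* if it passes all tests.

The scheme is *sound* if, for every $F$ satisfying Assumption 1, every accepted certificate has $b_i\ge\sigma_i^2$ for all $i$. It has *conservatism $\kappa$* if every such $F$ has an accepted certificate with $b_i\le\kappa\sigma_i^2$ for all $i$. We write $\kappa^*(s)$ for the infimum of $\kappa$ over sound schemes of width $s$.

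The PRS radii are then too large by a factor of at most $\sqrt\kappa$. The choice $b_i=T$ gives $\kappa^*(0)\le T$.

**Remark 2.** A family of local linear matrix inequalities (LMIs) is a scheme, whose strings hold the shared variables of a finite-precision feasible point. The effort of finding this point is not counted.

A deterministic message-passing algorithm is also a scheme. The string records the messages on the link and their rounds, and each subsystem tests that its own messages and output follow the algorithm. By induction on the rounds, only the true run is accepted.

## III. Limits of distributed PRS synthesis

### A. Achievable conservatism

Let $\sigma_{i,\tau}^2$ be the sum of the first $\tau$ terms of (2). Since $\|[F^{t+\tau}]_i\|^2\le\lambda^\tau\|[F^t]_i\|^2$, we have

$$\sigma_{i,\tau}^2\le\sigma_i^2\le\frac{\sigma_{i,\tau}^2}{1-\lambda^\tau}. \tag{3}$$

This is a variance analogue of the outer approximation in [20]. It leads to the following bounds, which are proved in the appendix.

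**Proposition 1.** *Let Assumption 1 hold.*

*(a) For each integer $\tau\ge1$, a deterministic algorithm with $O(2^\tau(\tau+\log M))$ bits per link is sound and has conservatism $2(1+T/\tau)$.*

*(b) For $0<\delta<1$, a randomized algorithm with $O(T^2\log(M/\delta))$ bits per link returns $\sigma_i^2\le b_i\le3\sigma_i^2$ for all $i$, with probability at least $1-\delta$.*

*(c) If also $\sum_j|F_{ij}|\le1$ for all $i$, a deterministic algorithm with $O(T^3\log M)$ bits per link returns $\sigma_i^2\le b_i\le3\sigma_i^2$ for all $i$.*

### B. Shallow factorization

A *layer* is a unitary matrix that becomes block diagonal, with blocks of size at most two, after permuting its rows and its columns. A real layer can be implemented by one level of subsystems. Each level adds noise, so we want to realize a given matrix with few layers. The usual Givens factorization in dimension $n$ takes of order $n$ layers. With auxiliary coordinates, far fewer suffice.

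**Lemma 1.** *There is a constant $C_1>0$ with the following property. Let $n\ge2$ and $r\ge C_1\log^7n$ be integers. Every real $n\times n$ contraction is within spectral distance $1/32$ of the upper left $n\times n$ block of a product of $r$ real layers of size $\nu=n2^{r+1}$.*

The proof is given in the appendix.

### C. Comparison network

Let $J=[I_n\;\;0]^\top\in\mathbb R^{\nu\times n}$. Consider two matrices given by real layers,

$$X=J^\top G^X_r\cdots G^X_1J,\qquad Y=J^\top G^Y_r\cdots G^Y_1J.$$

The network $F_{X,Y}$ consists of successive levels, each of which drives only the next one. The coupling into a level is $\sqrt\lambda$ times the matrix in the following table. The first level has no incoming coupling.

| Level | Subsystems | Coupling from the previous level |
|---|---|---|
| $-\lceil T\rceil,\dots,-1$ (delay lines) | $n$ | $I_n$ |
| $0$ (splitter) | $2\nu$ | $[J^\top\;\;J^\top]^\top/\sqrt2$ |
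| $j=1,\dots,r$ (two arms) | $2\nu$ | $G^X_j\oplus G^Y_j$ |
| $r+1$ (outputs) | $n$ | $[J^\top\;\;-J^\top]/\sqrt2$ |

Noise accumulates in the delay lines, passes through both arms and is subtracted at the outputs. Isolated subsystems may be added to reach any larger size $M$.

**Lemma 2.** *The network $F_{X,Y}$ satisfies Assumption 1. With $R=r+2$, its $j$-th output has stationary variance*

$$T(1-\lambda^R)+\tfrac14\,T\lambda^R\big(1-\lambda^{\lceil T\rceil}\big)\,\|[X-Y]_j\|^2. \tag{4}$$

*Proof.* Each matrix in the table is a contraction with at most two nonzero entries per row and column. Since $F_{X,Y}$ is a block shift, its norm is the largest block norm, which is $\sqrt\lambda$.

The rows of the output matrix are unit vectors, and the layers are orthogonal. The $t$-th term of (2) therefore equals $\lambda^t$ for $0\le t<R$. The product of the tabulated matrices from level $-1$ to the outputs is $(X-Y)/2$. Hence the next $\lceil T\rceil$ terms equal $\lambda^t\|[X-Y]_j\|^2/4$, and all later terms vanish. ∎

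### D. Main result

**Theorem 1.** *There is a constant $C>0$ with the following property. Let $s\ge2$ be an integer, $T\ge2$, $R=\lceil C\log^7s\rceil$ and $M\ge T4^R$. For every sound scheme of width $s$ there is a network satisfying Assumption 1 on which every accepted certificate has $b_i\ge\kappa_0\sigma_i^2$ for some $i$, where*

$$\kappa_0=1+2^{-11}\frac{\lambda^R}{1-\lambda^R}\;\ge\;2^{-11}\,\frac TR. \tag{5}$$

*In particular, for $M\ge T4^T$, a sound scheme of width $s\ge2$ and conservatism $\kappa$ must have*

$$\log s=\Omega\big((T/\kappa)^{1/7}\big). \tag{6}$$

The proof is deferred to the appendix. Together with Proposition 1(a) for $\tau=\lfloor\frac13\log s\rfloor$, the theorem determines the trade-off up to the exponent of the logarithm. For large $s$ and $T4^R\le M\le2^{\sqrt s}$,

$$\Omega\Big(\frac{T}{\log^7s}\Big)\;\le\;\kappa^*(s)\;\le\;2+O\Big(\frac T{\log s}\Big).$$

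At $M=\lceil T4^T\rceil$ and fixed confidence, the factor three costs $O(T^3)$ bits per link with randomization and $\exp(\Omega(T^{1/7}))$ bits without it.

**Remark 3.** The loss can decide whether the MPC problem is feasible. The proof finds the subsystem $i$ among the outputs of a network $F_{X,X}$, all of which have variance $T(1-\lambda^R)$. Impose $|x_i|\le2\sqrt{\tilde pT(1-\lambda^R)}$ at the outputs and $|x_i|\le2\sqrt{\tilde pT}$ elsewhere. The exact PRS leave at least half of every interval. If $\kappa_0>4$, every accepted certificate leaves one tightened interval empty, and with it the global constraint set.

## IV. Numerical example

We evaluate a small comparison network in closed form. Let $n=\nu=r=1$, $T=100$ and $p=0.6$, which gives $M=105$. The *matched* network has $X=Y=1$, and the *mismatched* one has $X=1$, $Y=-1$. By (4), their output variances are $2.97$ and $64.48$.

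### Comparison of bounds

Table I lists the stationary probability that the output error lies in the interval defined by each bound $b$. The second row uses the local recursion $b_i=1+\sum_jF_{ij}^2b_j$.

| Bound at the output | $b$ | Radius | Matched | Mismatched |
|---|---|---|---|---|
| Exact, matched | 2.97 | 1.45 | 0.600 | 0.143 |
| Local recursion | 33.73 | 4.89 | 0.995 | 0.457 |
| Exact, mismatched | 64.48 | 6.76 | >0.999 | 0.600 |
| Diagonal bound $T$ | 100 | 8.42 | >0.999 | 0.705 |

*Table I. Radii and stationary probability levels.*

A sound scheme may issue the small radius only after verifying that the two arms agree. Here this is a comparison of two signs. In Theorem 1, the arms hold of order $n^2$ bits that must be compared over $2n$ links.

The local recursion is the equality case of the local LMIs in [1, Sec. III-B] for $K=L=0$. It ignores the correlation between the arms and misses the level $0.6$ on the mismatched network. Those LMIs alone are thus not sound. The later work [4] includes a neighborhood-size factor from [3] that accounts for such correlations.

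## V. Conclusion

On sparse networks with the invariant covariance bound $TI$, no sound deterministic synthesis improves the worst-case conservatism by more than a polylogarithmic function of its communication, once the network is large enough. Larger LMIs or better solvers cannot avoid this limit. Accepting a small probability of error in the synthesis avoids it, as does a bound of one on the absolute row sums.

### Outlook

The exponent of $\log s$ remains open between one and seven, and our constants make the lower bound an asymptotic statement. The hard networks have rapidly growing neighborhoods, so the theorem makes no claim about chains or grids.

## Appendix

### A. Proof of Theorem 1

We construct many shallow arms that differ from each other, and then show that a scheme must confuse two of them.

Set $n=12(s+1)$ and $r=R-2$. Choose $C$ so large that $r\ge C_1\log^7n$ and $2nR\le2^R$ for all $s\ge2$. A comparison network then has

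$$n(\lceil T\rceil+1)+2\nu(r+1)\le2nT+nR2^R\le T4^R$$

subsystems. We pad it to size $M$, with a numbering that does not depend on $X$ or $Y$.

**Part 1: A separated family.** Let $S$ be a uniformly random $n\times n$ sign matrix. The unit sphere has a $1/4$-net with at most $9^n$ points, and $\|S\|\le2\max u^\top Sv$ over pairs of net points. Hoeffding's inequality gives

$$\Pr(\|S\|>8\sqrt n)\le81^ne^{-8n}\le\tfrac12.$$

By the same inequality, a Hamming ball of radius $n^2/4$ contains at most a fraction $e^{-n^2/8}$ of all sign matrices. A greedy choice thus yields at least $\frac12e^{n^2/8}$ sign matrices of norm at most $8\sqrt n$, any two of which differ in more than $n^2/4$ entries.

Divide these matrices by $8\sqrt n$. They become contractions, and any two differ in some row by more than $1/8$ in norm. Replace each by its approximation from Lemma 1, and fix the layers of that approximation. This gives a family $\mathcal X$ with

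$$|\mathcal X|\ge\tfrac12e^{n^2/8},\qquad \max_j\|[X-Y]_j\|\ge\tfrac1{16}\quad\text{for distinct }X,Y\in\mathcal X. \tag{7}$$

**Part 2: Cut and paste.** Let $v=T(1-\lambda^R)$, the variance of every output of every $F_{X,X}$. Suppose that each $F_{X,X}$ with $X\in\mathcal X$ has an accepted certificate with $b_j<\kappa_0v$ at all outputs.

The *second arm* consists of the last $\nu$ subsystems of each level $0,\dots,r$. It meets the rest of the network in $2n$ links, whose endpoints and gains do not depend on $X$ or $Y$. The number of ways to assign strings to these links is less than

$$2^{2n(s+1)}=2^{n^2/6}<\tfrac12e^{n^2/8}.$$

Hence there are distinct $X,Y\in\mathcal X$ whose certificates agree on these links.

On $F_{X,Y}$, use the certificate of $F_{Y,Y}$ in the second arm and that of $F_{X,X}$ everywhere else. Each subsystem sees exactly the data that it saw in one of the two accepted certificates. The combined certificate is therefore accepted, and it has $b_j<\kappa_0v$ at all outputs.

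However, (4), (7) and $1-\lambda^{\lceil T\rceil}\ge\frac12$ show that some output of $F_{X,Y}$ has variance at least

$$v+2^{-11}T\lambda^R=\kappa_0v.$$

This contradicts soundness and proves the first claim.

**Part 3: The rates.** Bernoulli's inequality gives $1-\lambda^R\le R/T$. Thus $\kappa_0\ge1+2^{-11}(T/R-1)\ge2^{-11}T/R$, which is (5).

Now let $M\ge T4^T$. If $R\le T$, the first claim applies and yields $R\ge2^{-11}T/\kappa$. If $R>T$, this inequality holds because $\kappa\ge1$. Since $R=O(\log^7s)$, we obtain (6). ∎

### B. Proof of Lemma 1

The proof has five parts and works over $\mathbb C$ until the last one. We reduce a unitary matrix to a direct sum of low-rank matrices, and each of these to a direct sum of matrices of half the size. Direct summands run in parallel, so the number of layers grows only additively.

Part 2 is oblivious amplitude amplification [15]. Part 3 uses the filter of phase estimation [16] and records indices in random phases, in the spirit of [17].

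**Part 1: Depth.** The *depth* of a matrix is the least $r\ge1$ for which it is a submatrix of a product of $r$ layers. We use the following rules.

1. Permutations, adjoints and passing to submatrices do not increase depth. The depth of a direct sum is at most the largest depth of its summands. Zero matrices have depth one.
2. Depth is subadditive under products. To see this, give each factor its own auxiliary coordinates, on which the layers of the other factor act as the identity.
3. A vector in $\mathbb C^N$ of norm at most one has depth $O(\log 2N)$. Complete it to a unit vector with one extra entry, and split the amplitude along a binary tree.
4. If $N\ge2$ is a power of two, the unitary Fourier matrix of size $N$ has depth at most $\log N$, by the fast Fourier transform.
5. If $X_1,X_2$ have depth at most $r$, then $(X_1+X_2)/2$ has depth at most $r+O(1)$. The same holds for $X/4$ when $X$ is a $4\times4$ block matrix whose blocks have depth at most $r$.

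For rule 5, split each input into two copies of amplitude $1/\sqrt2$, or four copies of amplitude $1/2$. Apply the direct sum of the terms or blocks, and merge the outputs in the same way.

**Part 2: Isometries with sparse rows.** We show that an isometry $E$ with $N$ rows and at most $\ell$ nonzero entries per row has depth

$$O(\sqrt\ell\,\log 2N). \tag{8}$$

Choose an odd integer $c\ge3$ with $c=O(\sqrt\ell)$ such that $\theta=\pi/(2c)$ satisfies $\sin\theta\le\ell^{-1/2}$. The direct sum of the columns of $E$ sends input $i$ to coordinates $(a,i)$ with amplitudes $E_{ai}$. For each $a$, combine the coordinates $(a,i)$ with $E_{ai}\ne0$ using the weight $\sin\theta$. These weights form a vector of norm at most one. By rules 1–3, $\sin\theta\,E$ is a submatrix of a product $V$ of $O(\log2N)$ layers.

Let $\Pi$ and $\Pi'$ project onto the selected columns and rows, and identify vectors with their extensions by zero. For a unit input $\psi$ and $\phi=E\psi$, we have

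$$V\psi=\sin\theta\,\phi+\cos\theta\,\phi^\perp,$$

where $\phi^\perp$ is a unit vector with $\Pi'\phi^\perp=0$. Since $E^*E=I$, we also have $V\Pi V^*\phi=\sin\theta\,V\psi$. On the span of $\phi$ and $\phi^\perp$, the matrix $V\Pi V^*$ is therefore the projector onto $V\psi$. Hence

$$G=V(2\Pi-I)V^*(I-2\Pi')$$

acts on this plane as a product of two reflections, and rotates it by $2\theta$ from $\phi^\perp$ towards $\phi$. It follows that $G^{(c-1)/2}V\psi=E\psi$ for every $\psi$. The diagonal sign matrices can be absorbed into layers, which proves (8).

**Part 3: Reduction to low rank.** Let $q\ge480$ and $m\ge q^8$ be powers of two, and let $U$ be an $m\times m$ unitary matrix. We construct isometries $E,E'$ of depth $O(q^{9/2}\log m)$ and $m\times m$ partial isometries $Y_\omega$ such that

$$\Big\|U-E'^*\Big(\bigoplus_\omega Y_\omega\Big)E\Big\|\le\frac5q,\qquad \operatorname{rank}Y_\omega\le\frac{5m}{q^2}. \tag{9}$$

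*Phases.* Put $h=q^2$, $\ell=q^3$ and $N=2\ell^3m^{2\ell}$. Choose positive integers $a_1,\dots,a_m\equiv1\pmod\ell$ such that distinct multisets of fewer than $\ell$ indices have distinct sums, all less than $N$.

This can be done greedily. A new value $a$ only has to avoid the equations $ca=u-u'$, where $1\le c\le\ell$ and $u,u'$ are sums of fewer than $\ell$ earlier values. At most $\ell m^{2\ell}$ values are excluded, so some admissible $a\le\ell^2m^{2\ell}+1$ exists.

Let $\omega$ range over the $N$-th roots of unity, and let $\mathbb E$ denote the average over $\omega$. Define

$$D_\omega=\operatorname{diag}(\omega^{a_i}),\qquad Z_\omega=U^*D_\omega^*,\qquad Z'_\omega=UD_\omega.$$

Note that $D_{\zeta\omega}=\zeta D_\omega$ whenever $\zeta^\ell=1$.

For $1\le t<\ell$, expand $(Z'_\omega)^t$ as a sum over paths $i_0,\dots,i_t$, where $i_0$ is the column index. A path carries the factor $\omega^\mu$ with $\mu=a_{i_0}+\dots+a_{i_{t-1}}$. The exponent $\mu$ determines the multiset $\{i_0,\dots,i_{t-1}\}$, which contains $i_0$. This gives the following property, which also holds for $Z_\omega^t$ with $\bar\omega$ in place of $\omega$.

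> (P) Each Fourier coefficient of the $t$-th power has at most $t$ nonzero columns, for $1\le t<\ell$. Different powers $0\le t<\ell$ have no frequency in common.

*The isometries.* Let $g_\ell(z)=\ell^{-1/2}\sum_{t=0}^{\ell-1}z^t$, and set

$$E_\omega=g_\ell(Z_\omega),\qquad E'_\omega=g_\ell(Z'_\omega).$$

Stack these matrices over $\omega$ and scale by $N^{-1/2}$ to obtain $E$ and $E'$. Both are isometries, by Parseval's identity and the second statement of (P). After a Fourier transform in $\omega$, each has at most $\ell$ nonzero entries per row. Indeed, the constant coefficient is $\ell^{-1/2}I$, and (P) covers the others. By (8) and rule 4, their depth is

$$O(\sqrt\ell\log(Nm))=O(q^{9/2}\log m).$$

We have $UZ_\omega=(Z'_\omega)^{-1}U$ and $z^{\ell-1}g_\ell(1/z)=g_\ell(z)$. The unitary matrix $W_\omega=(Z'_\omega)^{\ell-1}U$ therefore satisfies $W_\omega E_\omega=E'_\omega U$, and hence $(E'_\omega)^*W_\omega=UE_\omega^*$. For any orthogonal projectors $P_\omega$ and $Y_\omega=W_\omega P_\omega$, it follows that

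$$U-E'^*\Big(\bigoplus_\omega Y_\omega\Big)E=U\,\mathbb E\big[E_\omega^*(I-P_\omega)E_\omega\big]. \tag{10}$$

*The projectors.* Call $\omega$ *good* if $\|g_h(Z_\omega)\|_F^2\le2m$. Let $Q_\omega$ be the spectral projector of $Z_\omega$ for the arc $|\arg z|\le\pi/h$. Set $P_\omega=Q_\omega$ for good $\omega$, and $P_\omega=0$ otherwise. On this arc,

$$|g_h(e^{\mathrm i\varphi})|^2=\frac{\sin^2(h\varphi/2)}{h\sin^2(\varphi/2)}\ge\frac{4h}{\pi^2}.$$

Thus $\operatorname{rank}P_\omega\le\pi^2m/(2h)\le5m/q^2$, as required in (9).

To bound the fraction of bad $\omega$, write

$$\|g_h(Z_\omega)\|_F^2-m=2\operatorname{Re}\sum_{t=1}^{h-1}(1-t/h)\operatorname{tr}Z_\omega^t. \tag{11}$$

A matrix $B$ with at most $t$ nonzero columns has $|\operatorname{tr}B|^2\le t\|B\|_F^2$. By (P) and Parseval's identity, $\mathbb E|\operatorname{tr}Z_\omega^t|^2\le tm$, and the traces of different powers are orthogonal. The second moment of (11) is therefore at most $2h^2m$. By Chebyshev's inequality, the fraction of bad $\omega$ is at most $2h^2/m$.

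*The error.* Replacing $\omega$ by $\zeta\omega$ with $\zeta^\ell=1$ multiplies $Z_\omega$ by $\bar\zeta$. The eigenvectors stay fixed, and each eigenvalue runs through $\ell$ equally spaced points. For $0<|\varphi|\le\pi$ we have $|g_\ell(e^{\mathrm i\varphi})|^2\le\pi^2/(\ell\varphi^2)$. Averaging over $\zeta$ first gives

$$\big\|\mathbb E[E_\omega^*(I-Q_\omega)E_\omega]\big\|\le\frac2{\ell^2}\sum_{j\ge0}\Big(\frac1h+\frac{2j}\ell\Big)^{-2}\le\frac{2h^2}{\ell^2}+\frac h\ell\le\frac3q.$$

Since $\|E_\omega\|^2\le\ell$, the bad $\omega$ add at most $2\ell h^2/m\le2/q$ to the norm of (10). This proves (9).

**Part 4: Halving the dimension.** We use the following result of Marcus, Spielman and Srivastava [18, Cor. 1.5], in the case of four parts. If complex vectors $u_i$ satisfy $\sum_iu_iu_i^*=I$ and $\|u_i\|^2\le\eta$, then their indices can be partitioned into four sets $S_a$ with

$$\Big\|\sum_{i\in S_a}u_iu_i^*\Big\|\le\big(\tfrac12+\sqrt\eta\big)^2.$$

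Keep $q$ and $m$ as in Part 3. Suppose that every contraction with at most $m/2$ rows and columns is within $\varepsilon$ of a matrix of depth at most $r'$. We show that each $Y_\omega$ is within $\varepsilon+10/q$ of a matrix of depth at most $r'+O(\log m)$.

This is clear if $Y_\omega=0$. Otherwise write $Y_\omega=V_1V_2^*$ with isometries $V_1,V_2\in\mathbb C^{m\times d}$, where $d\le5m/q^2$.

A plane rotation can equalize the norms of two rows, because it preserves the sum of their squares and a quarter turn exchanges them. Index the rows by a hypercube and equalize along one direction at a time. This gives products $H_1,H_2$ of $\log m$ layers such that all rows of $H_1V_1$ and $H_2V_2$ have squared norm $d/m$.

Apply the partition result to each of these two matrices. Every part has squared spectral norm at most

$$\beta=\tfrac14(1+5/q)^2<\tfrac13.$$

Taking traces gives $|S_a|\,d/m\le\beta d$, so each part has at most $m/2$ rows. Up to permutations, $H_1Y_\omega H_2^*$ is thus a $4\times4$ block matrix whose blocks have at most $m/2$ rows and columns and norm at most $\beta$.

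Divide each block by $\beta$, approximate it within $\varepsilon$, and apply rule 5. The result is within $\varepsilon$ of $H_1Y_\omega H_2^*/(4\beta)$. Undoing $H_1$ and $H_2$ proves the claim, since $1-1/(4\beta)\le10/q$.

**Part 5: Induction and real form.** Let $j_0=\lceil\log n\rceil$, and let $q$ be the least power of two with $q\ge480j_0$. We claim that, for $j\le j_0$, every contraction with at most $2^j$ rows and columns is within $15j/q$ of a matrix of depth $O((j+1)j_0q^{9/2})$.

Pad the contraction with zeros to size $m=2^j$. By its singular value decomposition, it is the average of two unitary matrices. By rule 5, it suffices to treat unitary matrices, at an extra depth of $O(1)$.

If $m<q^8$, then (8) gives an exact realization of depth $O(q^4\log q)$. Otherwise, Parts 3 and 4 reduce the claim for $j$ to the claim for $j-1$. They add $15/q$ to the error and $O(j_0q^{9/2})$ to the depth. At $j=j_0$, the error is at most $1/32$ and the depth is $O(j_0^{13/2})=O(\log^7n)$.

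Now identify $\mathbb C$ with $\mathbb R^2$. Each block of a layer becomes a rotation in dimension at most four, which is a product of at most six plane rotations. The real part of the approximation is thus a submatrix of a product of $O(\log^7n)$ real layers, and it is within $1/32$ of the real target. Add identity layers to reach exactly $r$ layers.

It remains to bound the size. Moving all permutations to the input side gives a circuit on fixed coordinates, in which each layer acts on disjoint sets of at most two coordinates. The $n$ selected outputs depend on at most $n2^r$ coordinates. Remove all blocks that cannot affect these outputs, and keep only those coordinates and the $n$ selected inputs. Finally, pad to size $n2^{r+1}$ and move the selected rows and columns to the upper left. ∎

### C. Proof of Proposition 1

Each algorithm computes an estimate $\tilde\sigma_i$ with $|\tilde\sigma_i-\sigma_{i,\tau}|\le\sigma_{i,\tau}/8$ and returns

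$$b_i=\frac{(8\tilde\sigma_i/7)^2}{1-\lambda^\tau}.$$

By (3), $\sigma_i^2\le b_i\le(9/7)^2\sigma_i^2/(1-\lambda^\tau)$. Since $\lambda^\tau\le e^{-\tau/T}$, this factor is at most $2(1+T/\tau)$, and it is less than three for $\tau=\lceil T\rceil$. An absolute error of $1/8$ suffices, because $\sigma_{i,\tau}\ge1$. Below, $\mathrm{rd}$ rounds each entry towards zero to a multiple of $\theta$.

**Part 1: Claim (a).** Let $H_0=I$ and $H_{t+1}=\mathrm{rd}(FH_t)$. Subsystem $i$ computes row $i$ from the rows of its neighbors and sets $\tilde\sigma_i^2=\sum_{t<\tau}\|[H_t]_i\|^2$.

Both $H_t$ and the rounding error made in forming it have at most $2^t$ nonzero entries per row and column. This error has norm at most $2^t\theta$, so $\|H_t-F^t\|\le2^{t+1}\theta$. For $\theta=2^{-\tau-4}$, we obtain $|\tilde\sigma_i-\sigma_{i,\tau}|\le2^{\tau+1}\theta=1/8$. Each link carries $O(2^\tau)$ entries of $O(\tau+\log M)$ bits.

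**Part 2: Claim (b).** Let $\tau=\lceil T\rceil$. Simulate (1) for $\tau$ steps with independent $\pm1$ noise, repeat this $S$ times, and let $\tilde\sigma_i$ be the root mean square of the final values.

For a fixed vector $u$, the mean of $S$ independent squared sign sums $(\sum_j\pm u_j)^2$ is within $\|u\|^2/10$ of $\|u\|^2$, except with probability $2e^{-\Omega(S)}$ [19]. Without rounding, $S=O(\log(M/\delta))$ runs therefore give every $\tilde\sigma_i$ a relative error below $1/16$, with probability at least $1-\delta$.

The absolute row sums of $F$ are at most two. All simulated values are thus bounded by $2^\tau$, and rounding each step with $\theta=2^{-\tau-4}$ changes them by at most $1/16$. Each link carries $O(S\tau)$ numbers of $O(\tau)$ bits.

**Part 3: Claim (c).** Use the recursion of Part 1 with $\tau=\lceil T\rceil$ and $\theta=1/(64\tau^2)$. As in frequent-item summaries [21], the rounding now discards the small entries.

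The rows of $H_t$ and $F^t$ have $\ell_1$ norm at most one, and their entries differ by at most $t\theta$. Hence $\|[H_t-F^t]_i\|^2\le2t\theta$, and $|\tilde\sigma_i-\sigma_{i,\tau}|\le\tau\sqrt\theta=1/8$. Each row can be sent as a list of at most $1/\theta$ signed indices with repetitions. Over $\tau$ rounds, this takes $O(T^3\log M)$ bits. ∎
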